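# Surprise Probabilities of Random Walks: From Stationary Starts to Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The surprise probability of a random walk is the probability that it first visits a given node exactly at step $t$. For simple graphs with $n$ nodes, Norris, Peres and Zhai bounded it by $4e\ln n/t$ and gave examples of order $\sqrt{\ln n}/t$, which left the true order open. We settle this problem. For every fixed $\epsilon>0$ and all $t\le n^{3-\epsilon}$, the worst case has order $\min\{1,\sqrt{(n^{1/t}-1)/t}\}$. Thus $\sqrt{\ln n}/t$ is correct for $t\ge\ln n$, while the best numerator valid for all $t$ has order $\ln n/\ln\ln n$. When $t/\ln n\to\infty$ we also find the exact leading constant. The upper bounds follow from one inequality for all reversible chains. Its only parameter is the ratio between the probabilities that a stationary walk visits the target and the starting node.

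## 1. Introduction

Random walks are a standard way to search a network, and a basic question is what one more step is worth. For a walk from $x$ and a target $y$, step $t$ is worth the probability $g_{x,y}(t)$ that $y$ is first visited at that step.

Liu et al. (2021) call this quantity the *marginal gain* and base their budget allocation for multi-layered network exploration on it. They compute it by making the target absorbing. They show that it is non-increasing in $t$ when the walk starts from the stationary distribution, so that it is at most $1/t$. They also observe that from other starts the gain can jump at some step. They do not ask how large a jump can be.

That question is the *surprise probability* problem of Norris, Peres and Zhai (2017). These authors proved the bound $n/t$ for all $n$-state chains, and $\sqrt{2n}/t$ for reversible chains when $t\ge4n+4$. For simple graphs they proved $4e\ln n/t$, and their examples reach order $\sqrt{\ln n}/t$. To our knowledge this gap has remained open.

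We close it by comparing an arbitrary start with the stationary one. In the absorbing chain, the generating function of the marginal gains solves a linear equation with a single source at the target. The strength of the source is given by the *stationary* marginal gains. An $\ell^p$ energy estimate transfers this information to the node $x$, at a cost of only the $p$-th root of a ratio of stationary visiting probabilities. We then recover $g_{x,y}(t)$ by a contour integral along which $p$ varies.

Our contributions are as follows. (1) We prove a bound for all reversible chains that has the optimal leading constant and does not depend on the number of nodes. (2) We determine the worst case on simple graphs for $t\le n^{3-\epsilon}$, up to constants throughout and asymptotically when $t\gg\ln n$. (3) We obtain $O(1/t)$ on vertex-transitive graphs and $O(\sqrt{\ln t}/t)$ on regular graphs, finite or infinite. All proofs are in the supplementary material.

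### 1.1 Related Work

The closest work is Norris et al. (2017). Their graph bound comes from a bound for reversible chains that is logarithmic in the inverse stationary mass of $x$. Corollary 1 implies that bound up to a constant and replaces the logarithm by its square root once $t$ exceeds it. Our long-walk construction follows the idea of their example, due to Kozma and Zeitouni, of chaining traps of geometrically varying sizes. Gurel-Gurevich and Nachmias (2013) study the related non-concentration of return times.

Testing an equation against $\varphi|\varphi|^{p-2}$ and reducing to a two-point inequality is the method of Liskevich and Perelmuter (1995) for analyticity of symmetric Markov semigroups. We apply it to a discrete-time boundary value problem, where a sector estimate is not enough and we need the curved shape of the two-point region.

Thermodynamic uncertainty relations (Gingrich and Horowitz, 2017; Proesmans and Van den Broeck, 2017) bound variances from below in terms of entropy production, with expressions resembling ours. A lower bound on a variance does not limit the probability of a single time. Our lower bounds use the classical factorization of birth-and-death passage times (Karlin and McGregor, 1959; Fill, 2009).

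Section 2 defines the problem. Section 3 gives an equivalent generating function model. Section 4 treats reversible chains, Section 5 treats simple graphs, and Section 6 concludes.

## 2. Problem Settings

**Basic Notations.** A network is a finite set $\mathcal V$ with symmetric weights $c(u,w)\ge0$ and degrees $d(u)=\sum_wc(u,w)>0$. Loops are allowed. A simple graph has weights in $\{0,1\}$ and no loops. We write $\langle f,f'\rangle=\sum_ud(u)f(u)\overline{f'(u)}$. The letter $C$ denotes absolute constants that may change from line to line.

**Exploration Rule.** The walk $X_0,X_1,\dots$ has transition matrix $P(u,w)=c(u,w)/d(u)$. The measure $d$ is stationary, and every finite irreducible reversible chain arises in this way. Let $\tau_u=\min\{k\ge0:X_k=u\}$.

**Marginal Gains.** Define
$$g_{x,u}(k)=\Pr\nolimits_x(\tau_u=k),\qquad \bar g_u(k)=\sum_wd(w)g_{w,u}(k),\qquad V_u(t)=\sum_{k=0}^t\bar g_u(k).$$
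Up to normalization, $V_u(t)$ is the probability that a stationary walk visits $u$ by step $t$. Throughout, $x\ne y$ and $t\ge1$.

**Problem Formulation.**

**Definition 1.** For $n\ge2$, the *worst-case surprise probability* $S(n,t)$ is the maximum of $g_{x,y}(t)$ over connected simple graphs with at most $n$ nodes and over their nodes $x\ne y$.

## 3. Equivalent Generating Function Model

As in Liu et al. (2021), we make $y$ absorbing. Let $Q$ be the restriction of $P$ to $\mathcal V\setminus\{y\}$, and let $\boldsymbol p=(I-Q)\mathbf 1$ be the vector of one-step absorption probabilities. Then $g_{x,y}(k)=(Q^{k-1}\boldsymbol p)(x)$.

The matrix $Q$ is self-adjoint with spectrum in $[-1,1]$. For complex $z\notin[-1,1]$, put $\varphi_z=(z-Q)^{-1}\boldsymbol p$ off $y$ and $\varphi_z(y)=1$. Then $(z-P)\varphi_z$ vanishes off $y$, and $\varphi_z(x)=\sum_kg_{x,y}(k)z^{-k}$ for $|z|>1$. Hence
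$$g_{x,y}(t)=\frac1{2\pi i}\oint z^{t-1}\varphi_z(x)\,dz\tag{1}$$
for any contour that winds once around $[-1,1]$.

### 3.1 Properties of the visiting probability

**Starting from the stationary distribution.** We begin with the diminishing-return property.

**Lemma 1** (Liu et al., 2021, Lemma 2). *The sequence $\bar g_u(k)$ is non-increasing in $k$.*

It lets us express $V_u(t)$ as an energy. For the given $t$, define
$$\mathcal D(f)=\langle(1+\tfrac1t-P)f,f\rangle=\frac1t\sum_ud(u)|f(u)|^2+\frac12\sum_{u,w}c(u,w)|f(u)-f(w)|^2$$
and $\operatorname{cap}(u)=\min\{\mathcal D(f):f(u)=1\}$.

**Lemma 2.** *We have $t\operatorname{cap}(u)=\sum_k\bar g_u(k)(1+1/t)^{-k}$, and $V_u(t)/3\le t\operatorname{cap}(u)\le2V_u(t)$.*

**Starting from an arbitrary node.** For $p\ge2$ and complex $\xi,\xi'$ not both zero, define
$$\omega=\frac{\xi'\bar\xi|\xi|^{p-2}+\xi\bar\xi'|\xi'|^{p-2}}{|\xi|^p+|\xi'|^p},\qquad \nu=\left(\frac{|\xi|^p-|\xi'|^p}{|\xi|^p+|\xi'|^p}\right)^2.\tag{2}$$
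Call $z$ *$(p,\eta)$-separated* if there is an angle $\psi$ such that, for all such pairs,
$$\operatorname{Re}\big(e^{-i\psi}(z-\omega)\big)\ge\eta\,(1/t+\nu).$$

**Lemma 3.** *Let $0<\eta\le1$ and $M(z)=1+t|z-1|$. If $z$ is $(p,\eta)$-separated, then $z\notin[-1,1]$ and*
$$|\varphi_z(x)|^p\le\frac{2M(z)^2}{\eta^2}\cdot\frac{\operatorname{cap}(y)}{\operatorname{cap}(x)}.$$

To find separated points we use the convex function
$$F(\nu)=\sqrt\nu\operatorname{artanh}\sqrt\nu=\sum_{k\ge0}\frac{\nu^{k+1}}{2k+1},\qquad F(1)=\infty.$$

**Lemma 4.** *For $0<\varepsilon\le1$, define $p\ge2$ by $(1-2/p)^2=1-\varepsilon$. Then $1/p\le(\varepsilon+\varepsilon^2)/4$. For all real $A,B$ and all pairs in (2),*
$$(A\operatorname{Re}\omega+B\operatorname{Im}\omega)^2\le e^{-\varepsilon F(\nu)}(A^2+B^2\nu).$$

## 4. Surprise Probabilities for Reversible Chains

Table 1 summarizes the results of this section and the next. The function $\kappa$ is defined in Section 5.

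*Table 1. Bounds on $g_{x,y}(t)$. The bound of Norris et al. (2017) is $4e\ln n/t$ in every row.*

| Graphs | Range of $t$ | Our bound | Matching example |
|---|---|---|---|
| Simple | $t\le\ln n$ | $O(\min\{1,\sqrt{n^{1/t}/t}\})$ | up to a constant |
| Simple | $\ln n\ll t=n^{a+o(1)}$, $a<3$ | $(1+o(1))\sqrt{\kappa(a)\ln n/\pi}\,/\,t$ | up to $1+o(1)$ |
| Regular | all | $O(\sqrt{\ln(t+1)}/t)$ | not claimed |
| Vertex-transitive | all | $O(1/t)$ | not claimed |

**Theorem 1.** *In any network, let $\Lambda\ge\max\{e,V_y(t)/V_x(t)\}$ and $L=\ln\Lambda+6\ln\ln\Lambda$. Let $\beta>0$ solve $2t\beta\tanh\beta=L$. Then*
$$g_{x,y}(t)\le\sqrt{\frac2{\pi t}}\,\sinh\beta+\frac{C\cosh^2\beta}{t}.$$

**Corollary 1.** *With $\Lambda$ as above,*
$$g_{x,y}(t)\le C\sqrt{(\Lambda^{1/t}-1)/t}.$$
*If $\Lambda\to\infty$ and $t/\ln\Lambda\to\infty$, then $g_{x,y}(t)\le(1+o(1))\sqrt{\ln\Lambda/\pi}\,/\,t$.*

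**Corollary 2.** *On a locally finite graph, $g_{x,y}(t)\le C\sqrt{\ln(t+1)}/t$ whenever $d(y)\le d(x)$. If the graph is vertex-transitive, then $g_{x,y}(t)\le C/t$.*

**Remark.** The main term has a simple interpretation. On a line whose weights grow by a factor $e^{2\beta}$ per edge, the walk has speed $\tanh\beta$, so in $t$ steps it sees the weights grow by about $e^L$. The Gaussian approximation to its passage time peaks at $\sqrt{2/(\pi t)}\sinh\beta$. Theorem 1 says that no reversible chain does appreciably better.

## 5. Surprise Probabilities for Simple Graphs

On simple graphs the ratio of stationary visiting probabilities is limited.

**Lemma 5.** *Let $N=\min\{n\sqrt t,\ n^2/\sqrt t,\ n^3/t\}$. On a connected simple graph with at most $n$ nodes, $V_y(t)/V_x(t)\le48\max\{1,N\}$.*

For $t=n^a$ we have $N=n^{\kappa(a)}$, where
$$\kappa(a)=\min\{1+a/2,\ 2-a/2,\ 3-a\}.$$

**Theorem 2.**

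*(i) For all $n\ge2$ and $t\ge1$,*
$$S(n,t)\le C\min\Big\{1,\sqrt{(n^{1/t}-1)/t}\Big\}.$$
*For each $\epsilon>0$, the reverse inequality holds for large $n$ and all $t\le n^{3-\epsilon}$, with a positive constant depending only on $\epsilon$.*

*(ii) If $n\to\infty$, $t/\ln n\to\infty$ and $\ln t/\ln n\to a\in[0,3)$, then*
$$S(n,t)=\frac{1+o(1)}{t}\sqrt{\frac{\kappa(a)\ln n}{\pi}}.$$

*(iii) As $n\to\infty$, $\sup_t\,tS(n,t)=\Theta(\ln n/\ln\ln n)$.*

**Remark 1.** Neither end of the earlier gap is the answer uniformly in $t$. The order $\ln n/t$ is never attained, and the bound $\sqrt{\ln n}/t$ fails for short walks.

**Remark 2.** For exploring a simple graph, part (i) gives a substitute for diminishing returns that holds from every start. Raising a budget $t\ge\ln n$ by a fraction $\epsilon$ raises each visiting probability by at most $C\epsilon\sqrt{\ln n}$.

## 6. Conclusions and Future Work

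We bounded the marginal gains of a reversible walk from any node in terms of two stationary visiting probabilities. This determines the worst-case surprise probability on simple graphs for $t\le n^{3-\epsilon}$. It remains to find the exact constant for $t=O(\ln n)$ and the order for $t=n^{3-o(1)}$. Eulerian digraphs are a natural next case, since they satisfy Lemma 1 but lack the edge symmetry used in Lemma 3.

# Supplementary Material

Section A proves Lemmas 1–4. Section B proves Theorem 1 and its corollaries. Sections C and D prove the upper and lower bounds of Theorem 2.

## A. Proofs for Properties of the Visiting Probability

### A.1 Starting From the Stationary Distribution

*Proof of Lemma 1.* Start the walk from the measure $d$. By stationarity, $\bar g_u(k)$ is the mass of the event $\{X_1,\dots,X_k\ne u,\ X_{k+1}=u\}$. This event contains $\{\tau_u=k+1\}$. ∎

*Proof of Lemma 2.* Let $z_0=1+1/t$ and $\chi(w)=\mathbb E_wz_0^{-\tau_u}$. Then $\chi(u)=1$ and $(z_0-P)\chi$ vanishes off $u$. So $\chi$ is $\mathcal D$-orthogonal to every function vanishing at $u$, and it is the minimizer. For the same reason,
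$$\operatorname{cap}(u)=\langle(z_0-P)\chi,\mathbf 1\rangle=\frac1t\sum_wd(w)\chi(w)=\frac1t\sum_k\bar g_u(k)z_0^{-k}.$$
The lower bound follows from $z_0^{-t}\ge1/e$. For the upper bound, Lemma 1 shows that any $t+1$ consecutive terms of $\bar g_u$ sum to at most $V_u(t)$. Since $z_0^{-(t+1)}\le1/e$, the series is at most $V_u(t)/(1-1/e)$. ∎

### A.2 Starting From an Arbitrary Node

*Proof of Lemma 3.* The pairs $(1,e^{i\vartheta})$ give $\omega=\cos\vartheta$. So $z$ has distance at least $\eta/t$ from $[-1,1]$. Write $\varphi=\varphi_z$ and $M=M(z)$, and let $\Psi=d(y)\,((z-P)\varphi)(y)$. Since $(z-P)\varphi$ vanishes off $y$,
$$\Psi=\langle(z-P)\varphi,\chi\rangle\quad\text{for every }\chi\text{ with }\chi(y)=1.\tag{3}$$

**Upper bound on $|\Psi|$.** Taking $\chi=\mathbf 1$ gives $\Psi=(z-1)\Phi(z)$, where $\Phi(z)=\sum_ud(u)\varphi_z(u)$ is the generating function of $\bar g_y$. Because $\boldsymbol p=(I-Q)\mathbf 1$, the spectral theorem gives
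$$\Phi(z)=d(y)+\sum_\lambda w_\lambda\frac{1-\lambda}{z-\lambda},\qquad w_\lambda\ge0,$$
summed over the eigenvalues of $Q$. With $z_0=1+1/t$, each eigenvalue satisfies
$$\frac{z_0-\lambda}{|z-\lambda|}\le1+\frac{t|z-z_0|}{\eta}\le\frac{2M}\eta.$$
Hence $|\Phi(z)|\le(2M/\eta)\Phi(z_0)$. Lemma 2 gives $\Phi(z_0)=t\operatorname{cap}(y)$, so $|\Psi|\le2M^2\operatorname{cap}(y)/\eta$.

**Lower bound on $|\Psi|$.** Take $\chi=\varphi|\varphi|^{p-2}$ in (3) and put $f=|\varphi|^{p/2}$. By symmetry of the weights,
$$\Psi=\frac12\sum_{u,w}c(u,w)\big(f(u)^2+f(w)^2\big)(z-\omega_{uw}).$$
Here $\omega_{uw}$ and $\nu_{uw}$ are given by (2) for the pair $(\varphi(u),\varphi(w))$, and terms where both values vanish are omitted. Note that
$$\big(f(u)^2+f(w)^2\big)\nu_{uw}=\frac{(f(u)^2-f(w)^2)^2}{f(u)^2+f(w)^2}\ge(f(u)-f(w))^2.$$
Separation therefore gives
$$|\Psi|\ge\operatorname{Re}(e^{-i\psi}\Psi)\ge\eta\,\mathcal D(f)\ge\eta\operatorname{cap}(x)|\varphi(x)|^p.$$
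Combining the two bounds proves the lemma. ∎

*Proof of Lemma 4.* We have $1/p=\varepsilon/4+1/p^2$ and $1/p\le\varepsilon/2$, which gives the first claim.

If $\xi\xi'=0$, then $\omega=0$ and the second claim is trivial. Otherwise write $|\xi/\xi'|^p=e^{2b}$, with $b\ge0$ by symmetry. Let $\vartheta=\arg(\xi'/\xi)$ and $q=1-2/p$. Then
$$\omega=\frac{\cosh(qb)\cos\vartheta+i\sinh(qb)\sin\vartheta}{\cosh b},\qquad\nu=\tanh^2b.$$
By Cauchy–Schwarz and $\tanh(qb)\le\tanh b$,
$$(A\operatorname{Re}\omega+B\operatorname{Im}\omega)^2\le\frac{\cosh^2(qb)}{\cosh^2b}(A^2+B^2\nu).$$
Finally, concavity of $\tanh$ gives
$$\ln\frac{\cosh b}{\cosh(qb)}=\int_q^1b\tanh(sb)\,ds\ge\frac{1-q^2}2\,b\tanh b=\frac\varepsilon2F(\nu).\qquad∎$$

## B. Proofs for Reversible Chains

### B.1 Proof of Theorem 1

Put $v=\tanh\beta$ and $T=t(1-v^2)=t/\cosh^2\beta$. We must show that
$$g_{x,y}(t)\le v\sqrt{2/(\pi T)}+C/T.\tag{4}$$
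Let $F_0=F(v^2)=L/(2t)$ and $F_1=F'(v^2)$. The power series of $F$ gives
$$F(\nu)\ge\nu,\qquad F_0\le v^2F_1,\qquad F_1\ge\max\Big\{1,\frac1{2(1-v^2)}\Big\}.\tag{5}$$
In particular $tv^2\le L/2$ and $t\le T+L$. Also $1\le L\le7\ln\Lambda$, so $L^6\Lambda\le Ce^L$.

**Step 1: reduction to a bipartite network.** Pass to $\mathcal V\times\{0,1\}$, with weight $c(u,w)$ between $(u,i)$ and $(w,1-i)$. Use the start $(x,0)$ and the target $(y,t\bmod2)$. A first visit to $y$ at step $t$ lifts to a first visit to the new target, so the surprise probability does not decrease.

The quantity $V_{(u,i)}(t)$ is the stationary mass of visiting $u$ at an even step up to $t$, plus that of visiting it at an odd step up to $t$. It therefore lies in $[V_u(t),2V_u(t)]$. By Lemma 2, we may assume that the network is bipartite and that $\operatorname{cap}(y)/\operatorname{cap}(x)\le12\Lambda$.

Now $g_{x,y}$ is supported on one parity class. So $|\varphi_z(x)|$ is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. Let $\Gamma$ be a path in the closed first quadrant that avoids $[0,1]$ and joins $(1,\infty)$ to the imaginary axis. Applying (1) to $\Gamma$ and its reflections gives
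$$g_{x,y}(t)\le\frac2\pi\int_\Gamma|z|^t|\varphi_z(x)|\frac{|dz|}{|z|}.\tag{6}$$

**Step 2: the contour.** Let $\delta=1/(4L^2)$. For $0\le s\le v/2$, define
$$\varepsilon_0=\frac{s^2}{v^2F_1},\qquad\varepsilon=\varepsilon_0+\delta,\qquad r=e^{-\varepsilon_0F_0/2+\delta/t},\qquad z(s)=r\big(\sqrt{1-s^2}+ivs\big).$$
Let $p$ correspond to $\varepsilon$ as in Lemma 4. By (5),
$$\varepsilon_0\le s^2/v^2\le\tfrac14,\qquad\varepsilon_0F_0\le s^2,\qquad\varepsilon_0\le2(1-v^2)s^2/v^2.\tag{7}$$

Take $A=\sqrt{1-s^2}$ and $B=s/v$. Then $A\operatorname{Re}z+B\operatorname{Im}z=r$ and $1\le A^2+B^2\le5/4$. By convexity of $F$,
$$A^2+B^2\nu=1+\varepsilon_0F_1(\nu-v^2)\le e^{\varepsilon_0(F(\nu)-F_0)}.$$
Using $F(\nu)\ge\nu$, we obtain for every $\nu\in[0,1]$
$$r-e^{-\varepsilon F(\nu)/2}\sqrt{A^2+B^2\nu}\ \ge\ e^{-\varepsilon_0F_0/2}\big(e^{\delta/t}-e^{-\delta\nu/2}\big)\ \ge\ e^{-1/8}\delta\Big(\frac1t+\frac\nu4\Big).\tag{8}$$
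Divide by $\sqrt{A^2+B^2}$ and apply Lemma 4. This shows that $z(s)$ is $(p,\delta/6)$-separated, with angle $\psi=\arg(A+iB)$.

The path $\Gamma$ has three pieces. On the last two, $r,A,B,\psi,p$ keep their values at $s=v/2$.

- $\Gamma_1$ is the curve $z(s)$, from $e^{\delta/t}$ to $z_1=z(v/2)$.
- $\Gamma_2$ is the segment from $z_1$ to $Re^{i\psi}$, where $R=r/\sqrt{A^2+B^2}=r\,(1+(1-v^2)/4)^{-1/2}$.
- $\Gamma_3$ is the arc $Re^{i\psi'}$ for $\psi\le\psi'\le\pi/2$.

On $\Gamma_2$ we have $\operatorname{Re}(e^{-i\psi}z)=R$, so separation persists. On $\Gamma_3$ we use the angle $\psi'$. Since $\cos^2\psi'+\nu\sin^2\psi'$ is non-increasing in $\psi'$, Lemma 4 and (8) again give separation. Lemma 3 now yields, on all of $\Gamma$,
$$|\varphi_z(x)|^p\le CM(z)^2L^4\Lambda\le C\,(M(z)/L)^2e^L.\tag{9}$$

Next, $r^t=e^{-\varepsilon_0L/4+\delta}$ and $\varepsilon^2\le\varepsilon_0^2+\delta$. By (7), $L\varepsilon_0^2/4=\frac t2(\varepsilon_0F_0)\varepsilon_0\le Ts^4/v^2$. With $1/p\le(\varepsilon+\varepsilon^2)/4$, this gives
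$$r^te^{L/p}\le\exp\Big(\frac1L+\frac{Ts^4}{v^2}\Big).\tag{10}$$
Since $|z(s)|^2=r^2(1-(1-v^2)s^2)$, it follows that
$$|z(s)|^te^{L/p}\le\exp\Big(\frac1L-\frac{Ts^2}2+\frac{Ts^4}{v^2}\Big)\le\exp\Big(\frac1L-\frac{Ts^2}4\Big).\tag{11}$$

**Step 3: the integral over $\Gamma_1$.** Here $|z-1|\le C(v^2+1/t)$, so $M(z)\le CL$. By (9),
$$|\varphi_z(x)|\le C^{1/p}e^{L/p}\le(1+C\varepsilon)e^{L/p}.$$
By (5) we have $|r'(s)/r|\le s$, and hence $|z'(s)/z(s)|\le v+Cs$. Also $v\varepsilon_0\le s$. The integral in (6) over $\Gamma_1$ is therefore at most
$$\Big(1+\frac CL\Big)\int_0^{v/2}(v+Cs)\exp\Big(-\frac{Ts^2}2+\frac{Ts^4}{v^2}\Big)ds.$$
The exponential is at most $e^{-Ts^2/4}$. It is also at most $e^{-Ts^2/2}+(Ts^4/v^2)e^{-Ts^2/4}$. So the last integral is at most
$$v\sqrt{\frac\pi{2T}}+C\int_0^\infty(s+Ts^3)e^{-Ts^2/4}ds\le v\sqrt{\frac\pi{2T}}+\frac CT.$$
Because $v\sqrt T\le\sqrt L\le L$, the factor $1+C/L$ adds only another $C/T$.

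**Step 4: the integral over $\Gamma_2$.** Here $1/2\le R\le|z|\le|z_1|\le r\le4/3$. The segment has length
$$\ell=\frac{|B\operatorname{Re}z_1-A\operatorname{Im}z_1|}{\sqrt{A^2+B^2}}=\frac{rA(1-v^2)}{2\sqrt{A^2+B^2}}\ge\frac{|z_1|(1-v^2)}3.$$
At distance $u\le\ell$ from $z_1$,
$$|z|^2=R^2+(\ell-u)^2\le|z_1|^2-u\ell\le|z_1|^2\big(1-u(1-v^2)/4\big).$$
Thus $|z|^t\le|z_1|^te^{-Tu/8}$. Also $M(z)\le CL+tu\le CL(1+Tu)$, because $t\le T+L$ and $u\le1$. By (9), (11) and $p\ge2$, this piece contributes at most
$$C\int_0^\infty(1+Tu)e^{-Tu/8}du\le C/T.$$

**Step 5: the integral over $\Gamma_3$.** Here $M(z)\le1+3t\le CL(1+T)$. Use (10) at $s=v/2$, and $\ln(1+u)\ge4u/5$ for $0\le u\le1/4$. These give
$$R^te^{L/p}\le e^{1+T/16-T/10}.$$
By (9), this piece contributes at most $C(1+T)e^{-3T/80}\le C/T$.

Adding the three contributions in (6) proves (4). ∎

### B.2 Proofs of the Corollaries

We use an elementary fact. For fixed $K$, there is a constant $C_K$ such that
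$$0\le b'\le\min\{Kb,\,b+K\}\quad\Longrightarrow\quad e^{b'}-1\le C_K(e^b-1).\tag{12}$$

*Proof of Corollary 1.* Let $\alpha=(\Lambda^{1/t}-1)/t$, so that $\alpha\ge1/t^2$. We may assume $\alpha\le1$. Then $\ln\Lambda\le t^2$, and
$$L/t\le\min\{7(\ln\Lambda)/t,\ (\ln\Lambda)/t+5\}.$$
The ratio $\sinh^2\beta/(e^{2\beta\tanh\beta}-1)$ is continuous, with limits $1/2$ at $0$ and $1/4$ at $\infty$, so it is bounded. By (12), $\sinh^2\beta\le Ct\alpha$. Theorem 1 gives $g_{x,y}(t)\le C(\sqrt\alpha+1/t+\alpha)\le C\sqrt\alpha$.

Under the hypotheses of the second claim, $\beta\to0$ and $\beta^2\sim(\ln\Lambda)/(2t)$. The error term $C/t$ is then of lower order. ∎

*Proof of Corollary 2.* If $g_{x,y}(t)>0$, restricting to the ball of radius $2t+1$ about $x$ changes none of $g_{x,y}(t)$, $V_x(t)$ and $V_y(t)$. So Corollary 1 applies. Lemma 1 gives $V_y(t)\le(t+1)d(y)$, and clearly $V_x(t)\ge d(x)$. In the first case take $\Lambda=e(t+1)$. In the transitive case $V_x(t)=V_y(t)$, and we take $\Lambda=e$. ∎

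## C. Proofs of the Upper Bounds for Simple Graphs

*Proof of Lemma 5.* Testing with the indicator of $y$ and with $\mathbf 1$ gives
$$\operatorname{cap}(y)\le\min\Big\{2n,\ \frac1t\sum_ud(u)\Big\}\le2\min\{n,n^2/t\}.$$
Let $\chi$ be the minimizer for $\operatorname{cap}(x)$. If $\chi\ge1/2$ everywhere, then $\operatorname{cap}(x)\ge\sum_ud(u)/(4t)\ge\operatorname{cap}(y)/4$.

Otherwise take a shortest path from $x$ to $\{\chi<1/2\}$, of length $k\le n$. Its first $k$ nodes contribute at least $k/(4t)$ to $\mathcal D(\chi)$. Its edges contribute at least $1/(4k)$, by Cauchy–Schwarz. Hence $\operatorname{cap}(x)\ge1/(4\min\{\sqrt t,n\})$.

Since $N=\min\{n,n^2/t\}\min\{\sqrt t,n\}$, in both cases $\operatorname{cap}(y)/\operatorname{cap}(x)\le8\max\{1,N\}$. Lemma 2 finishes the proof. ∎

*Proof of the upper bounds in Theorem 2.* Take $\Lambda=48\max\{1,N\}$ in Corollary 1. Since $N\le\min\{n^{3/2},n\sqrt t\}$,
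$$(\ln\Lambda)/t\le\min\{8(\ln n)/t,\ (\ln n)/t+4\}.$$
Part (i) follows from (12). In part (ii), $\ln\Lambda\sim\kappa(a)\ln n$, and the second claim of Corollary 1 applies.

For (iii), let $t_0=2\ln n/\ln\ln n$. For $t\le t_0$ use $S\le1$. The function $t(n^{1/t}-1)$ is decreasing, so for $t>t_0$ part (i) gives $tS(n,t)\le C(t_0n^{1/t_0})^{1/2}\le C(\ln n)^{3/4}$. ∎

## D. Proofs of the Lower Bounds for Simple Graphs

### D.1 Short Walks

A single edge gives $S(n,1)=1$. Let $2\le t\le\log_4n$, and set
$$D=\lfloor n^{1/t}\rfloor\ge4,\qquad s=t-1,\qquad k=\lfloor t/(D+1)\rfloor,\qquad h=s-2k\ge s/5.$$
Take the complete $D$-ary tree of depth $k+h\le s$ and join a new node $y$ to all its leaves. This graph has at most $2D^s+1\le n$ nodes. Let $x$ have depth $k$.

By the ballot theorem, there are $\frac hs\binom sk$ sequences of $s$ steps $\pm1$ that start at $k$ and first reach $k+h$ at the last step. Each has exactly $k$ negative steps, so it stays non-negative. The depth of the walk follows each of them with probability at least $D^{s-k}/(D+1)^s$. From a leaf the walk moves to $y$ with probability $1/2$. Therefore
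$$g_{x,y}(t)\ge\frac1{10}\Pr\Big(\operatorname{Bin}\big(s,\tfrac1{D+1}\big)=k\Big)\ge\frac1{C(1+\sqrt{t/D})}.$$
The last step uses Chebyshev's inequality and the fact that $k$ is a mode. This proves the lower bound in (i) for $t\le\log_4n$. Taking $t=\lfloor\ln n/\ln\ln n\rfloor$ proves the lower bound in (iii).

### D.2 Levelled Graphs

A *levelled graph* of length $h$ has node classes $U_0=\{x\},U_1,\dots,U_h=\{y\}$. Edges join only consecutive classes, and each of these bipartite graphs is biregular. Let $e_i>0$ be the number of edges between $U_{i-1}$ and $U_i$, with $e_0=0$. We call $\sum_{i\ge1}1/e_i$ the *resistance* of the graph and $2\sum_ie_i$ its *volume*.

The level of the walk is a birth-and-death chain with edge weights $e_i$. Let $Q$ now denote its transition matrix restricted to $\{0,\dots,h-1\}$. Its Green matrix $G=(I-Q)^{-1}$ is given by the standard formula
$$G_{ii'}=r_{\max\{i,i'\}}\,m_{i'},\qquad m_i=e_i+e_{i+1},\qquad r_i=\sum_{l>i}1/e_l.\tag{13}$$

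**Lemma 6.** *From $x$, the time $\tau_y$ has mean $\mu=\operatorname{tr}G$ and variance $\sigma^2=\operatorname{tr}G^2-\operatorname{tr}G$. Suppose that along a sequence of levelled graphs $\sigma\to\infty$, the spectral radius of $G$ is $o(\sigma)$, $t\equiv h\pmod2$ and $t-\mu=o(\sigma)$. Then $g_{x,y}(t)\sim\sqrt{2/\pi}/\sigma$.*

*Proof.* By Cramer's rule for the tridiagonal matrix $I-\zeta Q$, the function $\mathbb E\zeta^{\tau_y}$ is a constant multiple of $\zeta^h/\det(I-\zeta Q)$. Thus
$$\mathbb E\zeta^{\tau_y}=\prod_\lambda\frac{(1-\lambda)\zeta}{1-\lambda\zeta},$$
over the eigenvalues of $Q$. Differentiating gives the two moments.

The spectrum is symmetric about $0$. So $W=(\tau_y-h)/2$ is distributed as a sum of independent geometric variables on $\{0,1,\dots\}$, with ratios $\lambda^2$ for $\lambda>0$. Their standard deviations $\sigma_\lambda=\lambda/(1-\lambda^2)\le1/(1-\lambda)$ are uniformly $o(\sigma)$, and $\sum\sigma_\lambda^2=\sigma^2/4$. Their third absolute central moments are at most $C\sigma_\lambda^2(1+\sigma_\lambda)$. Lyapunov's theorem shows that $W$ is asymptotically normal.

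Once every $\sigma_\lambda^2\le\sigma^2/8$, concavity of the logarithm gives
$$|\mathbb Ee^{i\vartheta W}|=\prod_{\lambda>0}\big(1+4\sigma_\lambda^2\sin^2\tfrac\vartheta2\big)^{-1/2}\le\big(1+\tfrac12\sigma^2\sin^2\tfrac\vartheta2\big)^{-1}.$$
After rescaling $\vartheta\in[-\pi,\pi]$ by $\sigma$, dominated convergence applies to the Fourier inversion formula. It yields $\Pr(W=(t-h)/2)\sim1/\sqrt{2\pi\sigma^2/4}$. ∎

Below, $\gamma>0$ is small and the constants in $O(\cdot)$ are absolute.

**Lemma 7.** *Let $\rho>0$ and $\theta\ge\gamma^{-4}\max\{1,\rho^2\}$. There is a levelled graph of odd length with resistance $(1+O(\gamma))\rho$ and volume $(1+O(\gamma))\theta/\rho$. Its last edge count is $O(\gamma\theta/\rho)$, and it has $O\big(\gamma^{-2}(\rho+1/\rho)+\sqrt{\theta/\rho}\big)$ nodes.*

*Proof.* First join two nodes by $k=\lceil\gamma^{-1}\max\{1,1/\rho\}\rceil$ internally disjoint paths of even length $s=2\lceil\gamma^{-1}\max\{1,\rho\}/2\rceil$. This part has resistance $s/k=(1+O(\gamma))\rho$. Its volume is
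$$2sk=O(\gamma^{-2}\max\{\rho,1/\rho\})=O(\gamma^2\theta/\rho).$$

Then append three levels of sizes $k',k',1$, where $k'=\lceil\max\{1/(\gamma\rho),\sqrt{\theta/\rho}\}\rceil$. Join each large level completely to the adjacent single node. Join the two large levels by a $D$-regular bipartite graph with $D=\lfloor\theta/(2\rho k')\rfloor\le k'$. The three edge counts are $k',k'D,k'$, and
$$\frac\theta{\rho k'}\ge\frac12\min\{\gamma\theta,\sqrt{\theta/\rho}\}\ge\frac1{2\gamma^2}.$$
So this part has volume $(1+O(\gamma^2))\theta/\rho$ and resistance at most $3/k'\le3\gamma\rho$. ∎

### D.3 Long Walks

Consider a sequence with $n\to\infty$, $t\ge\log_4n$ and $\ln t/\ln n\to a\in[0,3)$. Put $a_+=\min\{a/2,1\}$ and $a_-=\max\{-1,a-2\}$, so that $\kappa=\kappa(a)=a_+-a_-$. Fix $0<\epsilon'<\kappa/3$, and then fix $\gamma$ small compared with $\epsilon'$. Set
$$H=(\kappa-3\epsilon')\ln n,\qquad\theta=\max\{\gamma^{-4},\gamma^2t/H\},\qquad\rho_j=n^{a_+-\epsilon'}e^{-\gamma j}.$$
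Then $\theta=n^{a+o(1)}$, $t/\theta\to\infty$ and $\rho_j^2\le n^{a-2\epsilon'}$. For large $n$, Lemma 7 provides a *block* for every pair $(\rho_j,\theta)$. Glue blocks $1,\dots,J$ end to end, with $J\ge\gamma^{-3}$ chosen below.

**Moments.** Assign to each block all its levels except the last. The levels of block $j$ have total weight $\sum m_i=(1+O(\gamma))\theta/\rho_j$. Each of them satisfies $r_i\le(1+O(\gamma))\rho_j/\gamma$. The matching lower bound holds when $j\le J-\gamma^{-2}$, which excludes only an $O(\gamma)$ fraction of the blocks. By (13),
$$\mu=(1+O(\gamma))\frac{J\theta}\gamma,\qquad\operatorname{tr}G^2=(1+O(\gamma))\frac{\theta^2}{\gamma^2}\sum_{j,j'\le J}e^{-\gamma|j-j'|}=(1+O(\gamma))\frac{2J\theta^2}{\gamma^3}.$$
Since $\theta\ge\gamma^{-4}$, also $\sigma^2=(1+O(\gamma))\,2J\theta^2/\gamma^3$.

**Spectral radius.** Apply $G$ to the positive vector that equals $e^{-\gamma j/2}$ on block $j$. Each coordinate in block $j$ is multiplied by at most
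$$O(\theta/\gamma)\sum_{j'}e^{-\gamma|j-j'|/2}=O(\theta/\gamma^2).$$
As $G$ is non-negative, this bounds its spectral radius.

**Choice of $J$.** Adding a block increases $\mu$ by at most its resistance times the total volume, which is $O(\theta/\gamma)$. So we can choose $J\equiv t\pmod2$ with $|\mu-t|=O(\theta/\gamma)$. Every block has odd length, so $h\equiv t\pmod2$. Moreover $J=(1+O(\gamma))\gamma t/\theta\to\infty$, so $\theta=o(\sigma)$ and Lemma 6 applies. Since $\sigma^2=(1+O(\gamma))\,2t\theta/\gamma^2$, for large $n$
$$g_{x,y}(t)\ge\frac{(1-O(\gamma))\,\gamma}{\sqrt{\pi t\theta}}=(1-O(\gamma))\min\Big\{\frac{\gamma^3}{\sqrt{\pi t}},\ \frac1t\sqrt{\frac H\pi}\Big\}.\tag{14}$$

**Number of nodes.** We have $\gamma J\le(1+O(\gamma))H\le(\kappa-2\epsilon')\ln n$. Hence $n^{a_-+\epsilon'}\le\rho_j\le n^{a_+-\epsilon'}$ for all $j\le J$. It follows that $\rho_j$ and $1/\rho_j$ are at most $n^{1-\epsilon'}$, and that $\theta/\rho_j\le n^{2-\epsilon'+o(1)}$. By Lemma 7 the graph has at most $n^{1-\epsilon'/2+o(1)}\le n$ nodes.

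**Conclusion.** If $t/\ln n\to\infty$, the second term in (14) is eventually the minimum. Letting $\gamma\to0$ and then $\epsilon'\to0$ proves the lower bound in (ii).

In general, (14) and $t\ge\log_4n$ give $\liminf tS(n,t)/\sqrt{\ln n}>0$ along the sequence. Every sequence with $\log_4n\le t\le n^{3-\epsilon}$ has a subsequence on which $\ln t/\ln n$ converges to some $a<3$. Therefore $tS(n,t)/\sqrt{\ln n}$ is bounded below by a positive constant over this whole range, for large $n$. In this range $n^{1/t}-1\le3(\ln n)/t$. Together with Section D.1, this proves the lower bound in (i) and completes the proof of Theorem 2. ∎
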